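# The Noise Sensitivity of Least Squares over a Denoisable Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every signal of a class in $\mathbb R^n$ can be denoised with mean square error at most $\kappa\sigma^2$ per coordinate, at every noise variance $\sigma^2$. With $m$ Gaussian measurements and $\alpha=\kappa n/m<1$, the state evolution of denoising-based approximate message passing (D-AMP) then amplifies the energy of the measurement noise by at most $\alpha/(1-\alpha)$. We ask what the same hypothesis guarantees for least squares, which ignores the denoiser and returns the member of the class that best fits the data. We determine its exact worst-case amplification $\Lambda(\alpha)$ through a one-dimensional variational problem, assuming neither convexity of the class nor regularity of the denoiser. The function $\Lambda$ is finite for all $\alpha<1$, so least squares is stable wherever the D-AMP guarantee applies. However, $\Lambda(\alpha)\sim16\alpha$ as $\alpha\to0$, and $\log\Lambda(\alpha)\sim1/(1-\alpha)$ as $\alpha\to1$. The proof shows that tree codes are the least favorable classes.

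## I. Introduction

### A. Compressed sensing with a proper denoiser

We wish to recover a signal $x_o$ in a closed class $C\subset\mathbb R^n$ from $y=\mathbf Ax_o+w$. The $m\times n$ matrix $\mathbf A$ has i.i.d. $N(0,1/m)$ entries, and $\delta=m/n$.

Metzler, Maleki, and Baraniuk [1] measure the complexity of $C$ by how well it can be denoised. They call a family $D_\sigma$ *proper of level $\kappa$* if
$$
\mathbb E\|D_\sigma(x+\sigma\epsilon)-x\|^2\le n\kappa\sigma^2\qquad\text{for all }x\in C,\ \sigma>0,
$$
where $\epsilon\sim N(0,I)$. For $\alpha=\kappa/\delta<1$ and $w\sim N(0,\sigma_w^2I)$, their Proposition 2 bounds the limiting squared error in the state evolution of D-AMP by
$$
\frac{\alpha}{1-\alpha}\,\mathbb E\|w\|^2. \tag{1}
$$

The motivation for D-AMP in [1] is geometric: one looks for the point of $C$ that agrees with the measurements. Suppose that we could carry out this search exactly. *Does the existence of a good denoiser make the best-fitting point a good estimate, and how does its error compare with (1)?*

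### B. Main contributions

We define a function $\Lambda:(0,1)\to(0,\infty)$ and prove three facts about it.

1. On every class of level $\kappa\le\alpha\delta$, least squares has squared error at most $(\Lambda(\alpha)+o(1))\|w\|^2$ as $m\to\infty$, uniformly in $n$ and in the class (Theorem 1).
2. For every $\alpha$, no smaller constant is valid (Theorem 2).
3. $\Lambda(\alpha)\sim16\alpha$ as $\alpha\to0$, and $(1-\alpha)\log\Lambda(\alpha)\to1$ as $\alpha\to1$ (Proposition 1).

Thus the worst case of exact fitting exceeds (1) by a factor of 16 when measurements are plentiful, and by an exponential factor near the phase transition.

### C. Related work

*1) Convex recovery.* Formulas of the form (1) originate with the LASSO [2] and were linked to minimax denoising in [3]. For convex constraints, least squares obeys such a formula, with the risk of the projection in place of $\kappa$ [4], [5]. State evolution itself is proved for uniformly Lipschitz denoisers in [6]. Our proofs do not use it.

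*2) General classes.* Bounds for nonconvex classes usually pass through Gordon's inequality [7] and a Gaussian width; see, e.g., [8]. Recent work compares the width with the integrated Bayes denoising risk [9], [10], and the optimal constants in this comparison are found in [11]. Section IV explains why this route gives nothing here once $\alpha>1/4$.

Recovery at a dimension threshold is known for i.i.d. signals [12], and for least squares over a compression code [13]. Those results do not identify the worst-case noise amplification at a given level.

*3) Techniques.* We combine the I-MMSE identity [14] with an interpolation that trades measurements against a denoising channel. Related interpolations appear in [15], [16], where the signal is independent of the matrix. Here the vector of interest depends on the matrix in an arbitrary way. The resulting bound has the form of Guerra's bound [17], with a functional of Crisanti–Sommers type [18].

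Lemma 2 is a version of chaining with mutual information [19]. Our extremal classes are modeled on Derrida's generalized random energy model [20]. The denoising risk of such tree codes was studied in [21].

### D. Structure of the paper

Section II introduces the estimator and motivates the variational problem. Section III contains the main results. Section IV compares them with bounds based on Gaussian width. The longer proofs are in the appendices.

## II. Least squares over a signal class

The estimator is $\hat x\in\arg\min_{x\in C}\|y-\mathbf Ax\|$. Our upper bound covers every point that fits the data as well as the truth does. That is, it controls
$$
\operatorname{Err}=\sup\{\|x-x_o\|:\ x\in C,\ \|y-\mathbf Ax\|\le\|w\|\}\ \ge\ \|\hat x-x_o\|.
$$

**Example 1.** A subspace of dimension $d<m-1$ has level $d/n$, and $\mathbb E\|\hat x-x_o\|^2=\frac{d}{m-d-1}\|w\|^2$ for fixed $w$. On subspaces, therefore, least squares asymptotically matches (1).

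The following heuristic suggests why other classes can be worse. Build a false signal of energy $m$ from coarse to fine. Let $t$ be the fraction of its energy placed so far, and let $mu(t)$ be the squared residual.

A random piece of energy $m\,dt$ raises $u$ by $dt$. Choosing the best of $e^{m\,dS/2}$ such pieces gains back $2\sqrt{u\,dt\,dS}$. Hence $dS=(1-\dot u)^2dt/(4u)$. A class of level $\alpha\delta$ can offer about $(1-t)^{-\alpha m/2}$ choices by time $t$, which limits $S(t)$. We show below that this calculation gives the exact worst case.

## III. Theoretical analysis of least squares

### A. Notation

Norms are Euclidean and logarithms are natural. We say that a set has *load* $\alpha$ if it has a proper family of level $\alpha\delta$, that is, of total risk at most $\alpha m\sigma^2$. This property is preserved by translation, by scaling, and by passing to subsets. Throughout, $0<\alpha<1$.

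### B. Residual evolution

**Definition 1.** A *path from $z>0$* is an absolutely continuous function $u:[0,1]\to(0,\infty)$ with $u(0)=z$. Its cost up to time $t$ is
$$
S(t)=\int_0^t\frac{(1-\dot u)^2}{4u}.
$$
The path is *$\alpha$-admissible* if $S(t)\le\alpha\log\frac1{1-t}$ for all $t<1$. Let $F(z,\alpha)$ be the infimum of $u(1)$ over the $\alpha$-admissible paths from $z$.

The cost is convex in $u$, and the path $z+t$ has zero cost. Hence $F$ is finite and jointly convex, and therefore continuous.

**Proposition 1.** *The function $z\mapsto F(z,\alpha)-z$ is strictly decreasing and has a unique zero $z_*>0$. The reciprocal*
$$
\Lambda(\alpha)=1/z_*
$$
*has the following properties.*

(i) *$\Lambda(\alpha)\ge16\alpha$. If $\alpha<1/4$, then $\Lambda(\alpha)\le16\alpha/(1-4\alpha)^2$.*

(ii) *$(1-\alpha)\log\Lambda(\alpha)\to1$ as $\alpha\to1$.*

The proof is in Appendix A. One identity will be used repeatedly. If $\zeta$ and $\chi$ are positive functions with $\dot\chi=-1/\zeta$, then completing the square gives
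$$
\zeta\dot S+\frac{d}{dt}\frac u\chi-\frac1\chi=\frac{\zeta}{4u}\Big(1-\dot u-\frac{2u}{\zeta\chi}\Big)^2\ge0. \tag{2}
$$

### C. Noise sensitivity of least squares

The central step is that $F$ bounds the residual of every vector on a thin shell.

**Proposition 2.** *Let $z>0$ and $0<f<F(z,\alpha)$. There are $c>0$ and $m_0$, depending only on $(\alpha,z,f)$, with the following property. Suppose that $m\ge m_0$, that $\|w\|^2=mz$, and that*
$$
T\subset\{x\in\mathbb R^n:\ \sqrt m\le\|x\|\le(1+1/m)\sqrt m\}
$$
*is compact with load $\alpha$. Then*
$$
\mathbb P\Big(\min_{x\in T}\|\mathbf Ax-w\|^2\le mf\Big)\le e^{-cm}.
$$

Since $C$ may be unbounded, we also need an estimate that is summable over distant shells.

**Lemma 1.** *There is $r_0=r_0(\alpha)\ge2$ such that the following holds for every closed $C$ of load $\alpha$, every $\rho>0$, and every $r\ge r_0$. The probability that some $x\in C$ satisfies $r\rho\le\|x\|\le2r\rho$ and $\|\mathbf Ax\|\le2\rho$ is at most $r^{-(1-\alpha)m/4}$.*

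Lemma 1 is proved in Appendix B, and Proposition 2 in Appendix C.

**Theorem 1.** *Let $V>\Lambda(\alpha)$. There are $c>0$ and $m_0$, depending only on $(\alpha,V)$, such that the following holds for $m\ge m_0$ and every $n$. If a closed class $C\subset\mathbb R^n$ has a proper family of level $\kappa\le\alpha\delta$, then for every $x_o\in C$ and every fixed $w\in\mathbb R^m$,*
$$
\mathbb P\big(\operatorname{Err}^2>V\|w\|^2\big)\le e^{-cm},\qquad \mathbb E\operatorname{Err}^2\le V\|w\|^2.
$$
*In particular, independent noise $w\sim N(0,\sigma_w^2I)$ gives $\frac1n\mathbb E\|\hat x-x_o\|^2\le V\delta\sigma_w^2$.*

*Proof.* Choose $z$ with $1/V<z<z_*$, so that $z<F(z,\alpha)$. First let $w\ne0$. After translating and scaling, we may assume that $x_o=0$ and $\|w\|^2=mz$.

The set $\{x:\|\mathbf Ax-w\|\le\|w\|\}$ is convex and contains $0$. If it contains $x$, it therefore contains $x\sqrt m/\rho$ for every $\rho\ge\sqrt m$. Apply Proposition 2 with $f=z$ to
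$$
T=\frac{\sqrt m}{\rho}\,\{x\in C:\ \rho\le\|x\|\le(1+1/m)\rho\}.
$$
This shell of $C$ contains a point that fits as well as $x_o$ with probability at most $e^{-c'm}$.

The radii between $\sqrt m$ and $r_0\|w\|$ are covered by $O(m)$ such shells. For larger radii, use Lemma 1 with $\rho=\|w\|$ and $r=2^jr_0$. We obtain
$$
\mathbb P(\operatorname{Err}^2>m)\le O(m)e^{-c'm}+\sum_{j\ge0}(2^jr_0)^{-(1-\alpha)m/4},
$$
$$
\frac{\mathbb E\operatorname{Err}^2}{\|w\|^2}\le\frac1z+O(m)\,r_0^2e^{-c'm}+4\sum_{j\ge0}(2^jr_0)^{2-(1-\alpha)m/4}.
$$
Both claims follow because $1/z<V$.

Finally, a point with $\mathbf Ax=0$ fits as well as $x_o$ for every $w$. Letting $w\to0$ therefore proves the case $w=0$. ∎

### D. Optimality of the bound

**Theorem 2.** *Let $0<V<\Lambda(\alpha)$ and $\sigma_w>0$, and let $w\sim N(0,\sigma_w^2I)$. There is $\delta_0>0$ such that, for all large $m$ and all $n\ge m/\delta_0$, some finite class $C\subset\mathbb R^n$ has the following properties. It contains $x_o=0$ and has a proper family of level $\alpha\delta$. With probability tending to one as $m\to\infty$, every least squares solution satisfies*
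$$
\|\hat x-x_o\|^2>V\|w\|^2.
$$

*Proof.* **Parameters.** Choose $z$ with $z_*<z<1/V$. By continuity of $F$, there are $\alpha_1<\alpha_2<\alpha_3<\alpha$ and an $\alpha_1$-admissible path $u$ from $z$ with $u(1)<z$. Choose $q\in(0,1)$ and $\varepsilon\in(0,1/3)$ such that
$$
(1-3\varepsilon)^2(1-q)\alpha_3>(1+\varepsilon)\alpha_2\log(1/q). \tag{3}
$$
Put $t_l=1-q^l$, $\tau_l=t_l-t_{l-1}$, and $a_l=\sqrt{m\tau_l}$. Choose $k$ with $u(t_k)<z$ and $t_k>Vz$. Then choose $\mu\in(0,\varepsilon)$ such that
$$
k\mu\le\varepsilon\sqrt{\tau_k},\qquad(1+k\mu)\alpha_3<\alpha,\qquad(1-k\mu)t_k>Vz.
$$
Since the class can be rescaled, we may assume that $z<\sigma_w^2<(1-k\mu)t_k/V$.

**The class.** Take a rooted tree of depth $k$ in which every internal node has $B=\lceil q^{-\alpha_2m/2}\rceil$ children. Attach an independent vector $f_e\sim N(0,I_n/n)$ to each edge $e$. A node reached along the edges $e_1,\dots,e_j$ represents the vector $\sum_{l\le j}a_lf_{e_l}$. Let $C$ consist of $0$ and the leaves.

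There are $e^{O(m)}$ edges. If $\delta_0$ is small, Bernstein's inequality and a union bound show that, with probability tending to one,
$$
|\langle f_e,f_{e'}\rangle-\mathbb 1_{e=e'}|\le\mu\quad\text{for all }e,e'. \tag{4}
$$
Under (4), every leaf has squared norm at least $(1-k\mu)t_km$.

**The denoiser.** Assume (4) and put $s=\sigma^{-2}$. Let $j$ be the number of $l\in\{1,\dots,k\}$ with $sq^{l-1}>\alpha_3$. Starting at the root, make at most $j$ steps. At step $l$, follow an edge $e$ for which the inner product of $f_e$ with the noisy input exceeds $(1-2\varepsilon)a_l$. Stop if there is no such edge. Output the node reached.

By (4), the mean of this inner product is within $\varepsilon a_l$ of $a_l$ on the true edge, and within $\varepsilon a_l$ of $0$ on the other edges. A first mistake at step $l$ thus has probability at most
$$
Be^{-(1-3\varepsilon)^2m\tau_ls/(2+2\varepsilon)}+e^{-\varepsilon^2m\tau_ls/(2+2\varepsilon)}\le3e^{-cms},
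$$
with $c>0$ independent of $m$ and $s$. Here we used $\tau_ls>(1-q)\alpha_3$ and (3).

If no mistake occurs, the squared error is zero when $j=k$. Otherwise it is at most $(1+k\mu)mq^j\le(1+k\mu)\alpha_3m/s$. In all cases it is at most $8m$. Hence $s$ times the risk is at most
$$
(1+k\mu)\alpha_3m+24k\,ms\,e^{-cms}\le\alpha m
$$
for large $m$, uniformly in $s$. So $C$ has load $\alpha$.

**A false leaf fits better than the truth.** First fix $w$ with $\|w\|^2=mz$. Call a node $x$ of depth $l$ *good* if $\|w-\mathbf Ax\|^2\le mu(t_l)$. The root is good.

Let $\|r\|^2\le mu(t_{l-1})$ and $g\sim N(0,I_m)$. The probability that $\|r-\sqrt{\tau_l}\,g\|^2\le mu(t_l)$ decreases with $\|r\|$. By rotation invariance and Cramér's theorem, it is at least $e^{-mJ_l/2-o(m)}$, where
$$
J_l=\sup_{b>0}\Big[\log\Big(1+\frac{\tau_l}b\Big)+\frac{u(t_{l-1})}{b+\tau_l}-\frac{u(t_l)}b\Big]\le S(t_l)-S(t_{l-1}).
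$$
The inequality follows by integrating (2) with $\zeta=1$ and $\chi(t)=b+t_l-t$.

Given $\mathbf A$, the vectors $\sqrt m\,\mathbf Af_e$ are independent centered Gaussians with covariance $\delta\mathbf A\mathbf A^*$. With probability tending to one, all eigenvalues of this matrix are $1+O(\sqrt{\delta_0})$. On a centered ball of radius $O(\sqrt m)$, their density is then at least $e^{-O(\sqrt{\delta_0})m}$ times that of $g$.

Now reveal the tree one level at a time. Conditionally on the past, the children of good nodes are good independently. By Chebyshev's inequality and induction, with probability tending to one the number of good nodes at each depth $l\le k$ is at least
$$
\exp\Big\{\frac m2\Big[\alpha_2\,l\log\frac1q-S(t_l)-O(\sqrt{\delta_0})-o(1)\Big]\Big\}.
$$
The induction is valid because every bracket is positive for small $\delta_0$, since $S(t_l)\le\alpha_1l\log(1/q)$.

A good leaf $x$ satisfies $\|w-\mathbf Ax\|<\|w\|$, or equivalently $\|\mathbf Ax\|^2<2\langle w,\mathbf Ax\rangle$. This inequality persists when $w$ is scaled up. Gaussian noise has $\|w\|^2/m\to\sigma_w^2>z$ in probability. So, with probability tending to one, $\hat x$ is a leaf and
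$$
\|\hat x\|^2\ge(1-k\mu)t_km>V\|w\|^2.
$$
By Fubini's theorem, we can fix vectors $f_e$ that satisfy (4) and for which this probability still tends to one. ∎

## IV. Connection with Gaussian width

Let $T$ be as in Proposition 2, and let $\omega=\mathbb E\max_{x\in T}\langle g,x\rangle/\sqrt m$ with $g\sim N(0,I_n)$. To leading order, Gordon's inequality bounds $\min_T\|\mathbf Ax-w\|$ from below by $\sqrt{m(1+z)}-\omega$. This can exceed $\|w\|=\sqrt{mz}$ only if $\omega<\sqrt m$.

In the tree of Theorem 2, follow at each step the edge best correlated with $g$. This gives
$$
\omega\ \ge\ (1-o(1))\sum_l\sqrt{2\tau_l\log B},
$$
and the sum approaches $2\sqrt{\alpha m}$ as the parameters approach their limits. Consequently, no bound on the width in terms of the level can make Gordon's inequality useful for $\alpha>1/4$.

Proposition 2 remains effective for all $\alpha<1$. For instance, taking $z$ small and using (6) below gives, with high probability,
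$$
\min_{x\in T}\frac{\|\mathbf Ax\|^2}{m}\ge\exp\Big(-\frac{1+o(1)}{1-\alpha}\Big),
$$
where $o(1)$ refers to $\alpha\to1$ after $m\to\infty$.

## V. Conclusions

The level of the best denoiser controls least squares on an arbitrary class, and $\Lambda(\kappa/\delta)$ is the best possible guarantee that depends only on $\kappa/\delta$. Its gap from (1) shows that exact fitting can be far less stable than the state evolution of D-AMP.

Our extremal classes require $\delta$ to be a sufficiently small constant. We have not determined the exact worst case when $\kappa$ and $\delta$ are prescribed separately. The extension to the near proper families of [1] also remains open.

## Appendix

### A. Proof of Proposition 1

If $\zeta\ge0$ is nonincreasing, the layer-cake formula shows that every admissible path satisfies
$$
\int_0^1\zeta\,dS\le\alpha\int_0^1\frac{\zeta(t)}{1-t}\,dt. \tag{5}
$$

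*A lower bound on $F$.* Let $\phi$ be concave and strictly increasing on $[0,1]$, continuous, with $\phi(0)>0$. Apply (2) and (5) with $\chi(t)=\phi(1-t)$ and $\zeta(t)=1/\phi'(1-t)$. Dropping the positive term $z/\phi(1)$ gives
$$
\frac{F(z,\alpha)}{\phi(0)}\ge\int_0^1\Big(\frac1{\phi(v)}-\frac{\alpha}{v\phi'(v)}\Big)dv.
$$
For $a,p\in(0,1)$ and $\varepsilon>0$, take $\phi(v)=a\,h(v/a)$, where $h(x)=\varepsilon+x^p/p$ on $[0,1]$ and $h'=1$ beyond. The integral is at least
$$
\int_0^1\frac{dx}{h(x)}-\frac1{1-p}-\log h(1)+(1-\alpha)\log\frac1a.
$$
As $\varepsilon\to0$, the sum of the first three terms tends to $-1+\log p$. Given $\eta>0$, fix $p$ and $\varepsilon$, independently of $\alpha$, so that this sum is at least $-1-\eta$. Choosing $(1-\alpha)\log(1/a)=1+2\eta$ yields
$$
F(z,\alpha)\ge\varepsilon\eta\,e^{-(1+2\eta)/(1-\alpha)}\qquad\text{for all }z>0. \tag{6}
$$

*Existence of $z_*$.* For $b>0$, the path $u=z+t-b(1-\sqrt{1-t})$ has $\dot S=b^2/(16u(1-t))$. It is admissible for large $z$, and it ends at $z+1-b$. Hence the convex function $F(z,\alpha)-z$ tends to $-\infty$, and so it is strictly decreasing. It is positive near $0$ by (6). It therefore has a unique zero.

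*Part (i).* With $b=1$, the path above satisfies $u\ge z$ and $u(1)=z$. It is admissible for $z=1/(16\alpha)$, so $\Lambda(\alpha)\ge16\alpha$.

Conversely, every path satisfies $\big|\frac d{dt}\sqrt{u+1-t}\big|\le\dot S^{1/2}$. For an admissible path, Cauchy–Schwarz and (5) give
$$
\Big(\int_0^1\dot S^{1/2}\Big)^2\le\int_0^1\sqrt{1-t}\,dS\cdot\int_0^1\frac{dt}{\sqrt{1-t}}\le4\alpha.
$$
Hence $\sqrt{z_*+1}-\sqrt{z_*}\le2\sqrt\alpha$. For $\alpha<1/4$, this means $z_*\ge(1-4\alpha)^2/(16\alpha)$.

*Part (ii).* The upper bound follows from (6) at $z=z_*$. For the lower bound, put $Y=1-t/(1+z)$ and $u=(1+z)Y-Y^2$. Then $u(0)=z$, $0<u(1)<z$, and
$$
S(t)=\log\frac1Y-\frac{1-Y}{1+z}.
$$
Since $Y\ge1-t$, the path is admissible if $(1-\alpha)\log(1/Y)\le(1-Y)/(1+z)$ throughout. By convexity it suffices to check $Y=z/(1+z)$. The condition there is
$$
(1-\alpha)(1+z)^2\log(1+1/z)\le1.
$$
For fixed $\eta\in(0,1)$, it holds with $z=e^{-(1-\eta)/(1-\alpha)}$ once $\alpha$ is close to $1$. ∎

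### B. Proof of Lemma 1

In this appendix and the next, we condition $\mathbf A$ on rare events, so it need not be Gaussian.

Write $K(\mathbf A\mid Z)$ for the expected Kullback–Leibler divergence of the conditional law of $\mathbf A$ given $Z$ from the original Gaussian law. Thus $K(\mathbf A\mid Z)=K(\mathbf A)+I(\mathbf A;Z)$. We use the same notation for blocks of rows, and for vectors $G\in\mathbb R^p$ with reference law $N(0,I_p)$.

The Donsker–Varadhan inequality states that $\mathbb E_P\varphi\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\varphi$. With $\varphi=\|G\|^2/4$ it gives
$$
\mathbb E\|G\|^2\le2p+4K(G). \tag{7}
$$

Let $X$ be a bounded random vector in a set of load $\alpha$, with any joint law with $\mathbf A$. Put $Y_s=sX+W_s$, where $W$ is an independent Brownian motion in $\mathbb R^n$. The value $Y_s$ is sufficient for $X$ given the path up to time $s$. Let
$$
M(s)=\mathbb E\|X-\mathbb E[X\mid Y_s]\|^2,\qquad I(s)=I(X;Y_s).
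$$
The I-MMSE identity [14], and the denoiser applied to $Y_s/s$, give
$$
2I(s)=\int_0^sM,\qquad M(s)\le\min\{\mathbb E\|X\|^2,\ \alpha m/s\}. \tag{8}
$$
This is the only use of the denoiser in the upper bound.

**Lemma 2.** *Let $s>0$ and $H=K(\mathbf A)+I(s)$. There is a random vector $X'$ with the same law as $X$ such that*
$$
K(\mathbf A\mid X')\le H,\qquad\mathbb E\|\mathbf A(X-X')\|\le c_0\sqrt{(m+H)/s},
$$
*where $c_0$ is an absolute constant.*

*Proof.* Let $s_j=4^js$. Using fresh randomness, draw $X_j$ from the conditional law of $X$ given $Y_{s_j}$. Then $\mathbb E\|X_j-X\|^2=2M(s_j)\le2m/s_j$. Hence $X_j\to X$ almost surely, and $\mathbb E\|X_j-X_{j+1}\|^2\le5m/s_j$.

Data processing and (8) give $K(\mathbf A\mid X_0)\le H$ and
$$
K(\mathbf A\mid X_j,X_{j+1})\le K(\mathbf A)+I(s_{j+1})\le H+(j+1)m.
$$
Let $e$ be the unit vector in the direction of $X_j-X_{j+1}$, or a fixed unit vector if this difference vanishes. Applying (7) to $\sqrt m\,\mathbf Ae$, and then Cauchy–Schwarz, gives
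$$
\mathbb E\|\mathbf A(X_j-X_{j+1})\|\le2^{-j}\sqrt{5m/s}\,\sqrt{2+4H/m+4(j+1)}.
$$
Sum over $j$ and take $X'=X_0$. ∎

We now prove Lemma 1. Scale so that $\rho=\sqrt m$. Let $P>0$ be the probability in question. Condition on the event, and let $X$ be a measurably chosen witness. Then $K(\mathbf A)=\log(1/P)$, and (8) gives $I(1)\le\alpha m\log r+2m$.

Apply Lemma 2 with $s=1$, and write $h=H/m$. Define $\varepsilon$ by $(1-\varepsilon)/(1+\varepsilon)=(1+\alpha)/2$. By Markov's inequality, with probability at least $1-\varepsilon$,
$$
\|\mathbf AX'\|\le b\sqrt m,\qquad\text{where }b=2+c_0\sqrt{1+h}/\varepsilon.
$$
If $\mathbf A$ were Gaussian and independent of $X'$, this event would have probability at most $(\sqrt e\,b/r)^m$, by the chi-square Chernoff bound. Data processing for the indicator of the event gives
$$
H\ge(1-\varepsilon)\,m\log\frac r{\sqrt e\,b}-\log2.
$$
Since $\log b\le\varepsilon h+O_\alpha(1)$, it follows that $h\ge\frac{1+\alpha}2\log r-O_\alpha(1)$. Subtracting $I(1)/m$ yields
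$$
\frac1m\log\frac1P\ge\frac{1-\alpha}2\log r-O_\alpha(1).
$$
This proves the lemma for a large enough $r_0(\alpha)$. ∎

### C. Proof of Proposition 2

We need two more lemmas. The first divides the information $I(s)$ among blocks of rows.

Fix an integer $J$. Split $\mathbf A$ into $N=J^2$ blocks $\mathbf A_i$, each with $m_i=m/N+O(1)$ rows. Define
$$
K_i(s)=K(\mathbf A_i\mid\mathbf A_{<i},Y_s),\qquad M_i(s)=\mathbb E\|X-\mathbb E[X\mid\mathbf A_{\le i},Y_s]\|^2.
$$
For an offset $o\in\{1,\dots,J\}$, put $\theta_i=(N+1+o-i)/(N+J)$.

**Lemma 3.** *For large $m$ and all $s>0$,*
$$
\frac1J\sum_{o=1}^J\sum_{i=1}^N\Big[2K_i(\theta_is)+s\frac{m_i}mM_{i-1}(\theta_is)\Big]\le2I(s)+2K(\mathbf A)+\frac{2s\,\mathbb E\|X\|^2}J.
$$

*Proof.* Let $g_i(s)=I(X;Y_s\mid\mathbf A_{\le i})=\frac12\int_0^sM_i$. The chain rule gives
$$
K_i(s)=g_{i-1}(s)-g_i(s)+K_i(0),\qquad\sum_iK_i(0)=K(\mathbf A).
$$
Since $M_i$ is nonincreasing in its argument,
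$$
2g_i(\theta_is)-2g_i(\theta_{i+1}s)\ge\frac{s}{N+J}M_i(\theta_is).
$$
Telescoping, and using $\theta_1\le1$ and $g_N\ge0$, we obtain
$$
\sum_i\Big[2K_i(\theta_is)+\frac s{N+J}M_i(\theta_is)\Big]\le2I(s)+2K(\mathbf A).
$$

Next replace $M_i$ by $M_{i-1}$. At any fixed argument, the differences $M_{i-1}-M_i$ are nonnegative and sum to at most $\mathbb E\|X\|^2$. As $(o,i)$ varies, there are at most $N+J$ distinct arguments, and each occurs at most once with each $i$. After averaging over $o$, the replacement therefore costs at most $s\,\mathbb E\|X\|^2/J$.

Finally, for large $m$ the numbers $m_i/m-1/(N+J)$ are nonnegative and sum to at most $1/J$. Changing the weights to $m_i/m$ thus costs at most the same amount again. ∎

The second lemma concerns a finite-dimensional functional. Fix $\nu_1,\dots,\nu_k>0$ and put $\zeta_l=\sum_{j\ge l}\nu_j$. For a *profile* $v$, meaning a sequence $1=v_0\ge v_1\ge\dots\ge v_k=0$, define
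$$
\chi_k=1,\qquad\chi_{l-1}=\chi_l+\frac{v_{l-1}-v_l}{\zeta_l},\qquad\Phi(v)=\frac z{\chi_0}+\sum_{l=1}^k\zeta_l\log\frac{\chi_{l-1}}{\chi_l}.
$$

**Lemma 4.** *Fix a profile $v$.*

(i) *There are $0<s_1\le\dots\le s_{k-1}$ such that every profile $\tilde v$ satisfies*
$$
\Phi(\tilde v)+\sum_{l<k}\nu_ls_l\tilde v_l\ge\Phi(v)+\sum_{l<k}\nu_ls_lv_l.
$$

(ii) *Some path from $z$ satisfies $u(1)+\sum_l\nu_lS(1-v_l)=\Phi(v)$.*

*Proof.* Summation by parts gives
$$
\Phi=\frac z{\chi_0}+\zeta_1\log\chi_0-\sum_l\nu_l\log\chi_l,\qquad\zeta_1\chi_0=1+\sum_l\nu_l\chi_l.
$$
Along a line segment of profiles, each $\chi_l$ is affine. By Cauchy–Schwarz, the slopes satisfy $\zeta_1(\chi_0')^2\le\sum_l\nu_l(\chi_l')^2$. Since $\chi_l\le\chi_0$,
$$
\Phi''\ge-\zeta_1(\chi_0'/\chi_0)^2+\sum_l\nu_l(\chi_l'/\chi_l)^2\ge0.
$$
So $\Phi$ is convex. Differentiation gives $\partial\Phi/\partial v_l=-\nu_ls_l$, where
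$$
s_l=\frac1{\zeta_l\zeta_{l+1}}\Big[\frac z{\chi_0^2}+\sum_{j\le l}\zeta_j\Big(\frac1{\chi_j}-\frac1{\chi_{j-1}}\Big)\Big].
$$
These numbers are positive and nondecreasing in $l$. Part (i) is the tangent inequality at $v$.

For (ii), let $\zeta(t)=\zeta_l$ on $(1-v_{l-1},1-v_l)$, and let $\chi(t)=1+\int_t^1\zeta^{-1}$. The solution of $\dot u=1-2u/(\zeta\chi)$ with $u(0)=z$ is positive and gives equality in (2). Integrate (2) over $[0,1]$. ∎

We now prove the proposition. Suppose that it fails. Then, along a sequence with $m\to\infty$, the event in its statement has probability $e^{-o(m)}$. By rotation invariance we may take $w=\sqrt z\,(1,\dots,1)$. Fix $f'$ with $f<f'<F(z,\alpha)$. We will show that $F(z,\alpha)\le f'$, which is a contradiction.

**Step 1: a witness with finite information.** Condition on the event, and let $X\in T$ be a measurably chosen witness. Then $K(\mathbf A)=o(m)$.

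By (8), $I(s)=O(m\log s)$ for $s\ge2$. Lemma 2 with a large fixed $s$ therefore makes $\mathbb E\|\mathbf A(X-X')\|/\sqrt m$ as small as we wish.

Condition further on the event that $\|\mathbf A(X-X')\|$ is at most twice its mean. This event has probability at least $1/2$. After this conditioning, the density of $\mathbf A$ with respect to its Gaussian law is still at most $e^{o(m)}$, and $K(\mathbf A\mid X')\le2(H+\log2)$.

Rename $X'$ as $X$, and put $\bar X=\sqrt m\,X/\|X\|$. Since $X\in T$, convexity of the norm gives $\|\mathbf A\bar X-w\|\le\|\mathbf AX-w\|+\|w\|/m$. We have therefore obtained, for a constant $b$ independent of $m$,
$$
X\in T,\qquad K(\mathbf A)=o(m),\qquad K(\mathbf A\mid X)\le bm,\qquad\|\mathbf A\bar X-w\|^2\le mf'. \tag{9}
$$
From now on, $Y_s$ is built from this $X$ with a new Brownian motion. For fixed $s>0$ and $a\in(0,1]$, (8) gives
$$
\frac{2I(s)}m\le sa+\int_0^\infty\big(\min\{1,\alpha/s'\}-a\big)_+ds'+o(1)=sa+\alpha\log\frac1a+o(1). \tag{10}
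$$

**Step 2: one block.** Fix a strictly decreasing profile $v$ and positive weights $\nu_l$, and take $s_l$ from Lemma 4. We may assume that $n\ge k$, by appending zero coordinates to $X$ and independent Gaussian columns to $\mathbf A$.

Fix a block $i$ and an offset $o$. For $l<k$, let $\mathcal F_l$ be generated by $\mathbf A_{<i}$ and the path $Y$ up to time $\theta_is_l$. Let $\mathcal F_k$ be generated by $\mathbf A_{<i}$, $X$, and the whole path $Y$. These $\sigma$-fields increase with $l$.

By Gram–Schmidt, choose orthonormal vectors $e_1,\dots,e_k$ such that $e_l$ is $\mathcal F_l$-measurable and
$$
\mathbb E[X\mid\mathcal F_l]\in\operatorname{span}(e_1,\dots,e_l).
$$
Then $\bar X=\sqrt m\sum_lc_le_l$ for a random unit vector $c\in\mathbb R^k$. Round $c$ to a point $\hat c$ of a fixed finite $\eta$-net of the unit sphere, and let $\tilde v_l=\sum_{j>l}\hat c_j^2$. Since $\|X\|\ge\sqrt m$,
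$$
\mathbb E\tilde v_l\le M_{i-1}(\theta_is_l)/m+2\eta\qquad(l<k). \tag{11}
$$

Put $G_l=\sqrt m\,\mathbf A_ie_l$. Given $\mathcal F_l$, the map $\mathbf A_i\mapsto G_{\le l}$ sends the Gaussian reference law to a standard Gaussian law. Data processing and convexity give $K(G_{\le l})\le K(\mathbf A_i\mid\mathcal F_l)$. Conditioning on $\hat c$ adds at most the logarithm of the size of the net, so
$$
K(G_{\le l}\mid\hat c)\le K(\mathbf A_i\mid\mathcal F_l)+O_{\eta,k}(1). \tag{12}
$$

Let $w_i$ be the $i$th block of $w$, and put $r_l=w_i-\sum_{j\le l}\hat c_jG_j$. Let $\tilde\chi_l$ be the numbers associated with the profile $\tilde v$. For $g\sim N(0,I_{m_i})$, a Gaussian integral gives
$$
-2\zeta_l\log\mathbb E_g\exp\Big(-\frac{\|r_{l-1}-\hat c_lg\|^2}{2\zeta_l\tilde\chi_l}\Big)=\frac{\|r_{l-1}\|^2}{\tilde\chi_{l-1}}+m_i\zeta_l\log\frac{\tilde\chi_{l-1}}{\tilde\chi_l}.
$$
Apply the Donsker–Varadhan inequality to $G_l$, conditionally on $(\hat c,G_{<l})$. This yields
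$$
2\zeta_lK(G_l\mid\hat c,G_{<l})+\mathbb E\frac{\|r_l\|^2}{\tilde\chi_l}\ge\mathbb E\Big[\frac{\|r_{l-1}\|^2}{\tilde\chi_{l-1}}+m_i\zeta_l\log\frac{\tilde\chi_{l-1}}{\tilde\chi_l}\Big].
$$
Sum over $l$, using the chain rule and $\|r_0\|^2=m_iz$, to get
$$
\mathbb E\|r_k\|^2+2\sum_l\nu_lK(G_{\le l}\mid\hat c)\ge m_i\,\mathbb E\Phi(\tilde v).
$$
Combining this with Lemma 4(i), (11), and (12), we obtain
$$
\begin{aligned}
&\mathbb E\|r_k\|^2+\sum_{l<k}\nu_l\Big[2K_i(\theta_is_l)+s_l\frac{m_i}mM_{i-1}(\theta_is_l)\Big]+2\nu_kK(\mathbf A_i\mid\mathbf A_{<i},X)\\
&\qquad\ge m_i\Big[\Phi(v)+\sum_{l<k}\nu_ls_l(v_l-2\eta)\Big]-O(1),
\end{aligned} \tag{13}
$$
where the last term does not depend on $m$.

**Step 3: all blocks.** By the chain rule and (9),
$$
\sum_iK(\mathbf A_i\mid\mathbf A_{<i},X)=K(\mathbf A\mid X)\le bm.
$$
In each block, $\|r_k\|\le\|w_i-\mathbf A_i\bar X\|+\eta\|G_{\le k}\|$. Hence (7), (9), and Minkowski's inequality give
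$$
\sum_i\mathbb E\|r_k\|^2\le m\big(\sqrt{f'}+\eta\sqrt{2k+4b}\big)^2.
$$
Sum (13) over $i$, average over $o$, and divide by $m$. Apply Lemma 3 at each $s_l$, followed by (10) with $a=v_l$. Let $m\to\infty$, and then let $J\to\infty$ and $\eta\to0$. The terms $\nu_ls_lv_l$ cancel, leaving
$$
\Phi(v)\le f'+\sum_{l=1}^k\nu_l\beta_l,\qquad\text{where }\ \beta_l=\alpha\log\frac1{v_l}\ \ (l<k),\quad\beta_k=2b. \tag{14}
$$

**Step 4: an admissible path.** Let $\mathcal S\subset[0,\infty)^{k+1}$ be the set of vectors that coordinatewise dominate
$$
\big(u(1),\,S(1-v_1),\dots,S(1-v_k)\big)
$$
for some path from $z$. This set is convex.

If $(f',\beta_1,\dots,\beta_k)$ were outside its closure, a linear functional with nonnegative coefficients would separate the two strictly. Since $\mathcal S$ lies in the nonnegative orthant, we could perturb the coefficients to be positive, and then normalize them to $(1,\nu_1,\dots,\nu_k)$. This would contradict (14) and Lemma 4(ii). Hence, for every $\varepsilon\in(0,1)$, some path from $z$ satisfies
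$$
u(1)\le f'+\varepsilon,\qquad S(1-v_l)\le\beta_l+\varepsilon\quad(1\le l\le k).
$$

Apply this with $v_l=e^{-\varepsilon l}$ for $l<k$, where $k$ is so large that $(2b+1)v_{k-1}\le\varepsilon^2$. Put $t_*=1-v_{k-1}$. Then
$$
S(t)\le\alpha\log\frac1{1-t}+2\varepsilon\qquad(t\le t_*). \tag{15}
$$
Since $\frac d{dt}\sqrt u\ge-\dot S^{1/2}$, Cauchy–Schwarz gives $\sqrt{u(t_*)}\le\sqrt{u(1)}+\varepsilon$. Replace the path after $t_*$ by one with $\dot u=1$. Now (15) holds for all $t<1$, and the endpoint is at most $(\sqrt{f'+\varepsilon}+\varepsilon)^2+\varepsilon^2$.

Finally, define $\tau$ by $\alpha\log(1+\tau)=2\varepsilon$, with $\varepsilon$ small enough that $\tau<z$. Prepend a segment of duration $\tau$ that runs from $z-\tau$ to $z$ with $\dot u=1$. Then divide both time and $u$ by $1+\tau$. Neither operation adds cost, and by (15) the resulting path is $\alpha$-admissible. Therefore
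$$
(1+\tau)\,F\Big(\frac{z-\tau}{1+\tau},\alpha\Big)\le\big(\sqrt{f'+\varepsilon}+\varepsilon\big)^2+\varepsilon^2.
$$
Letting $\varepsilon\to0$ and using the continuity of $F$ gives $F(z,\alpha)\le f'$, as required. ∎
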